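# The sample complexity of differentially private contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive pre-training compares each example with a large number $K$ of negatives, so one record can affect the loss of every other record. Existing private methods limit this effect by clipping whole groups of records, or through sensitivity bounds that are exponential in the inverse temperature. We determine how much data private contrastive learning requires. For a class of $2^d$ models with $m$-bit anchor embeddings, where $m$ is at least polylogarithmic, a small constant excess risk takes
$$\tilde\Theta\left(\frac{d+K\min\{d,m\}}{\epsilon}\right)$$
records in the worst case, under both pure and approximate differential privacy. When a batch of embeddings is smaller than the model, the number of negatives therefore costs only logarithmic factors, even at low temperature. When embeddings are wide, every private learner needs about $Kd$ records, although about $d+K$ suffice without privacy. The upper bound comes from privately learning a short filter for negatives that match too many anchors. The lower bound shows that recognizing such negatives can require memorizing training data.

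## 1 Introduction

Many embedding models for images and text are pre-trained with the contrastive loss (Oord et al., 2018; Chen et al., 2020; Radford et al., 2021). The model receives an *anchor*, such as an image, and must pick out its matching *key*, such as a caption, from among $K$ unrelated keys. Training pairs often come from individuals, which makes differential privacy (Dwork et al., 2006) a natural requirement.

For losses that decompose over examples, the basic cost of privacy is well understood. If a model is described by $d$ bits and the loss is bounded, then $O(d/\alpha^2+d/(\alpha\epsilon))$ records suffice for excess risk $\alpha$ under $\epsilon$-differential privacy (Kasiviswanathan et al., 2011). For constant $\epsilon$, this matches the non-private Occam bound.

The contrastive loss does not decompose, because each key also serves as a negative for other anchors. Kong et al. (2025) asked whether the cost of privacy can nevertheless be made independent of the batch size. They obtained a constant gradient sensitivity for cosine similarity at temperature one. At temperature $\tau$, the same calculation gives a sensitivity of order $\min\{K,e^{2/\tau}\}$. CLIP uses $K\approx 3\cdot10^4$ and starts training at $\tau=0.07$, where $e^{2/\tau}>10^{12}$, so the factor $K$ returns. This leaves open whether that factor belongs to particular algorithms or to the learning problem.

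We settle this question at the level of sample complexity, with no assumption on the data distribution. Our contributions are the following.

- We give an $\epsilon$-differentially private learner that attains the Occam bound, up to logarithms, with $d$ replaced by $D=d+K\min\{d,m\}$ (Theorem 4.4). Here $m$ is the number of bits in an anchor embedding. For cosine similarity in a given dimension, the dependence on $1/\tau$ is polylogarithmic (Corollary 4.5).
- We prove that every $(\epsilon,\delta)$-private learner needs $\tilde\Omega(D/(\alpha\epsilon))$ records, whatever kind of predictor it outputs (Theorem 5.3). Without privacy, $\tilde O((d+K)/\alpha^2)$ records suffice. So even at constant $\epsilon$, privacy can multiply the worst-case sample complexity of finite classes by the number of negatives.
- We show that the cost begins to grow at $Km\approx d$ even when anchors and keys both have $m$-bit embeddings (Theorem 5.4).

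These results are statistical. Like the private Occam learner, our algorithm takes exponential time in general.

## 2 Preliminaries

*Notation.* We write $[b]=\{1,\dots,b\}$, and $\log$ is the natural logarithm. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors that are polylogarithmic in the problem parameters. The letters $c_0,C_0$ denote positive absolute constants. Throughout, $K,d,m\ge1$ and $n\ge 2$ are integers, and $\alpha,\epsilon\in(0,1]$.

A record is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$ of an anchor and its key. We take both spaces to be countable. The dataset consists of $n$ independent records from an unknown distribution $P$, whose key marginal is $P_Y$.

*Organization.* The remainder of this section defines the problem and examines the direct approaches to it. Section 3 discusses earlier work. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 some open questions. All proofs are in Appendix A.

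### 2.1 Differential privacy

Two datasets are neighbors if they differ in the value of one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(X)\in E]\le e^\epsilon\Pr[\mathcal A(X')\in E]+\delta$$
for all neighbors $X,X'$ and all events $E$. It is $\epsilon$-DP if $\delta=0$. If $X$ and $X'$ differ in at most $\nu$ records, iterating the definition gives
$$\mathrm{TV}(\mathcal A(X),\mathcal A(X'))\le\nu(\epsilon+\delta),\qquad \Pr[\mathcal A(X)\in E]\le e^{\nu\epsilon}\big(\Pr[\mathcal A(X')\in E]+\nu\delta\big).\tag{1}$$

**Definition 2.1 (Exponential mechanism; McSherry & Talwar, 2007).** Consider at most $e^\Gamma$ candidates, each with a score $Q$ that changes by at most $\Delta$ between neighbors. The exponential mechanism samples a candidate with probability proportional to $\exp(-\epsilon Q/(2\Delta))$. It is $\epsilon$-DP, and the expected score of its output exceeds the minimum score by at most $2\Delta\Gamma/\epsilon$.

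### 2.2 Loss functions

A *rule* $p$ takes an anchor and a list of $K+1$ keys and returns a probability vector $(p_0,\dots,p_K)$. Permuting the list must permute the vector in the same way. A *critic* is a function $s:\mathcal X\times\mathcal Y\to\mathbb R$, whose values are called logits. It defines the softmax rule $p_j\propto e^{s(x,y_j)}$.

**Definition 2.2 (Contrastive risk).** Let $(x,y_0)\sim P$ and $y_1,\dots,y_K\sim P_Y$ be independent. The risk of a rule is $\mathcal R(p)=\mathbb E[-\log p_0(x,y_0,\dots,y_K)]$. For a critic, this is the usual contrastive (InfoNCE) risk
$$\mathcal R(s)=\mathbb E\log\Big(1+\sum_{j=1}^K e^{s(x,y_j)-s(x,y_0)}\Big).$$

**Definition 2.3 (Model class).** A $(d,m)$-class is a set $\mathcal S$ of at most $2^d$ critics, each of the form
$$s(x,y)=\mathrm S(\Phi(x),y),\qquad \Phi:\mathcal X\to\{0,1\}^m,\qquad |\mathrm S|\le 2^m.$$
Both the encoder $\Phi$ and the similarity function $\mathrm S$ may vary with $s$.

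Thus $d$ counts the bits in the weights of a network and $m$ counts the bits in one anchor embedding. The key encoder is part of $\mathrm S$. The bound on $|\mathrm S|$ only excludes astronomically large logits.

A learner knows $\mathcal S$ and $K$, receives the dataset, and outputs a rule $\hat p$. It has *excess risk at most $\alpha$* if $\mathbb E\,\mathcal R(\hat p)\le\min_{s\in\mathcal S}\mathcal R(s)+\alpha$ for every $P$.

A *cosine critic* of dimension $m_0$ and temperature $\tau\le1$ has the form $\langle\phi(x),\psi(y)\rangle/\tau$, where $\phi(x)$ and $\psi(y)$ are unit vectors in $\mathbb R^{m_0}$.

### 2.3 Naive schemes

Cutting the dataset into groups of $K+1$ records makes the loss decompose over groups. The private Occam bound then asks for about $d/\epsilon$ groups, or $Kd/\epsilon$ records. One might hope to improve on this with a better private optimizer. The following observation rules that out at practical temperatures.

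**Proposition 2.4.** *Let $2/\tau\ge\log(K+1)+6$, $\alpha\le10^{-3}$ and $\delta\le1/(1000n)$. There is a class of $2^d$ cosine critics of dimension one on which every $(\epsilon,\delta)$-DP learner that outputs a member of the class needs $n>Kd/(1000\alpha\epsilon)$ to have excess risk at most $\alpha$.*

The obstruction is a rare key that scores highly against many anchors. Such a key is called a *hub*. Hubs of total probability $1/K$ appear in a constant fraction of lists and can change the risk by a constant, yet they make up only $n/K$ records. Our learner therefore outputs a filter for hubs together with a critic.

## 3 Related work

Private training of contrastive models has mostly adapted DP-SGD (Abadi et al., 2016) by changing the unit that is clipped. Huang et al. (2023) clip the gradient of a batch, Kong et al. (2025) clip the gradient of each logit, and K. Li et al. (2026) restrict negatives to groups and bound the contribution of each group. These methods return a model from the class being trained, so Proposition 2.4 applies to them. Private learning with pairwise losses (Huai et al., 2020) and private estimation of U-statistics (Chaudhuri et al., 2024) have also been studied. We know of no earlier minimax bound for private contrastive learning with many negatives.

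Without privacy, Arora et al. (2019) and Lei et al. (2023) prove generalization bounds in terms of the number of independent tuples, each of which contains $K$ fresh negatives. More recent analyses include Y. Li et al. (2026) and Hieu & Ledent (2026). We count records, since the record is the unit of privacy.

Hubs are a known feature of high-dimensional retrieval (Radovanović et al., 2010). A standard remedy corrects each key's score using a stored bank of queries (Bogolin et al., 2022). Our filter can be read as a small synthetic query bank, and our lower bound shows that a bank of real queries cannot always be replaced cheaply by a private one.

Several of our tools have earlier sources. The trimmed loss is a Lipschitz extension of the kind used for node privacy (Blocki et al., 2013; Kasiviswanathan et al., 2013). Running the exponential mechanism over small synthetic samples is due to Blum et al. (2013). Beimel et al. (2014) showed that leaving the model class can help private learners. The lower bound follows the connection between privacy and traitor tracing (Dwork et al., 2009; Bun et al., 2014), and its linear algebra is in the spirit of Boneh & Franklin (1999). Brown et al. (2021) prove that memorization is necessary for certain other prediction problems.

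## 4 Bounding the contribution of hubs

We first define a loss that may discard keys at a price $\lambda$. Its sensitivity is proportional to $\lambda$. We then show that the discarded keys can be replaced by a filter described by $\tilde O(Km/\lambda)$ bits. The cost of private selection is the product of these two quantities, which does not depend on $\lambda$. The algorithm exploits this by doubling $\lambda$ until discarding no longer pays.

### 4.1 Computing the sensitivity of a trimmed loss

Set $B=(K+1)n$ and $L=3\log B$. Then $\log(1+KB)\le L-1$.

For a critic $s$ and a set $H\subseteq\mathcal Y$, the *filtered rule* $p^{s,H}$ is a mixture of two rules. It gives weight $1-1/n$ to the softmax of $s$ over the keys outside $H$, and weight $1/n$ to the uniform rule. If all keys in the list lie in $H$, it is uniform.

For a record $z=(x,y^+)$ and a key $y$, define the clipped ratio
$$a(z,y)=\min\{e^{s(x,y)-s(x,y^+)},\,B\}.$$
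A *block* consists of $2b$ records. We call the first $b$ records $z_1,\dots,z_b$ and the keys of the other $b$ records $y_1,\dots,y_b$. For $I\subseteq[b]$, let
$$f(I)=\mathbb E_{i,J}\log\Big(1+\sum_{l=1}^K a(z_i,y_{J_l})\,\mathbf 1[J_l\in I]\Big),$$
where $i,J_1,\dots,J_K$ are independent and uniform on $[b]$. With $I_H=\{j:y_j\notin H\}$, the *trimmed loss* at price $\lambda\ge L$ is
$$Q_\lambda(s,H)=\min_{I\subseteq I_H}\Big\{f(I)+\frac\lambda b\,|I_H\setminus I|\Big\}+\frac Lb\big(b-|I_H|\big).\tag{2}$$
It lies in $[0,2L]$. We write $\bar Q_\lambda(s,H)$ for its expectation over a fresh block.

**Lemma 4.1.** *For every $s$, $H$ and $\lambda\ge L$:*

*(a) replacing one record of the block changes $Q_\lambda(s,H)$ by at most $\lambda/b$;*

*(b) $\bar Q_\lambda(s,\emptyset)\le\mathcal R(s)$;*

*(c) if $\lambda\ge KL$, then $\mathcal R(p^{s,H})\le\bar Q_\lambda(s,H)+KL/b+2/n$.*

Part (a) alone would give a variance bound of order $\lambda^2/b$. We need a bound linear in $\lambda$, and submodularity provides it.

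**Lemma 4.2.** *For $\lambda\ge L$ and $0\le\theta\le b/\lambda$,*
$$\log\mathbb E\exp\big(\theta(\bar Q_\lambda(s,H)-Q_\lambda(s,H))\big)\le3\theta^2\lambda L/b.$$
*Consequently, over any fixed family of at most $e^\Gamma$ pairs $(s,H)$, we have $\mathbb E\max(\bar Q_\lambda-Q_\lambda)\le4\sqrt{\lambda\Gamma L/b}$.*

A *neighborhood* of the critic $s=\mathrm S(\Phi(\cdot),\cdot)$ is a set $\{y:\mathrm S(u,y)\ge\theta\}$, where $u\in\{0,1\}^m$ and $\theta$ is an integer in $[-2^m,2^m+1]$. There are at most $e^{3m}$ neighborhoods. Let $T_\lambda=\lceil30L^2K/\lambda\rceil$. The family $\mathcal G_\lambda(s)$ consists of all sets
$$G=\{y:\ y\text{ lies in at least }2L\text{ of }N_1,\dots,N_{T_\lambda}\},$$
where $N_1,\dots,N_{T_\lambda}$ are neighborhoods of $s$, with repetition allowed. This family does not depend on the data.

**Lemma 4.3 (Short filters).** *Let $120L^2\le\lambda\le KL$. For every block, every critic $s$ in a $(d,m)$-class and every $H$, there is $G\in\mathcal G_\lambda(s)$ such that*
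$$Q_{2\lambda}(s,H\cup G)\le Q_\lambda(s,H)+1/n.$$

### 4.2 Main algorithm

Algorithm 1 chooses the critic while the sensitivity is small. It then builds the filter in at most $\log_2K$ stages. If $n<2L$, it simply returns the uniform rule.

> **Algorithm 1: Filter-DP**
>
> **Input:** a $(d,m)$-class $\mathcal S$, a dataset of $n$ records, $K$, and $\epsilon$.
>
> 1. Set $\lambda_0=120L^2$ if $m<d$, and $\lambda_0=KL$ otherwise. Let $\lambda_t=2^t\lambda_0$, and let $M$ be the least $t\ge0$ with $\lambda_t\ge KL$.
> 2. Form disjoint blocks $0,\dots,M$ with $b=\lfloor n/(2M+2)\rfloor$.
> 3. On block $0$, select $\hat s\in\mathcal S$ by the exponential mechanism with score $Q_{\lambda_0}(s,\emptyset)$ and sensitivity $\lambda_0/b$. Set $H_0=\emptyset$.
> 4. For $t=1,\dots,M$: on block $t$, select $G\in\mathcal G_{\lambda_{t-1}}(\hat s)$ by the exponential mechanism with score $Q_{\lambda_t}(\hat s,H_{t-1}\cup G)$ and sensitivity $\lambda_t/b$. Set $H_t=H_{t-1}\cup G$.
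>
> **Output:** the filtered rule $\hat p=p^{\hat s,H_M}$.

**Theorem 4.4.** *Algorithm 1 is $\epsilon$-DP. With $D=d+K\min\{d,m\}$, for every $(d,m)$-class and every $P$,*
$$\mathbb E\,\mathcal R(\hat p)-\min_{s\in\mathcal S}\mathcal R(s)\le C_0\Big(L^3\sqrt{\frac Dn}+L^4\frac{D}{n\epsilon}\Big).$$
*In particular, $\tilde O(D/\alpha^2+D/(\alpha\epsilon))$ records suffice for excess risk $\alpha$.*

The output needs no access to data at prediction time. Whether a key is filtered depends on that key alone, so it can be stored as one extra bit next to the key's embedding.

Cosine critics can be rounded or hashed into a $(d,m)$-class, which gives the following.

**Corollary 4.5 (Cosine similarity).** *Every class of $2^d$ cosine critics of dimension $m_0$ and temperature $\tau$ has an $\epsilon$-DP learner with excess risk at most $\alpha$ that uses*
$$\tilde O\Big(\big(d+K\min\{m_0,(\tau\alpha)^{-2}\}\big)\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)\Big)$$
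*records.*

Without privacy, a neighborhood can be named by pointing to training records, and $m$ disappears from the bound.

**Proposition 4.6 (Non-private baseline).** *Every class of $2^d$ critics has a non-private learner with excess risk at most $C_0L^4\sqrt{(d+K)/n}$.*

## 5 Lower bounds

The bounds in this section apply to learners that may output any rule.

### 5.1 A hard family of distributions

In our hard distributions, an anchor and a hub look exactly like an anchor and its own key. A learner has two ways to tell them apart. It can learn about each hub from the few records that contain it, which is slow. Or it can test the key against stored training anchors, since a hub matches all of them. We show that any test of the second kind lets an observer recover a training anchor.

**Lemma 5.1.** *Let $\gamma\in(0,0.01]$. Let $N\le K$ and $k,h,r$ be positive integers, and let $q$ be a power of two, such that*
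$$\min\{k,q\}\ge\frac{1000K}{\gamma N},\qquad r\ge4(h+\log_2k)\log_2q.\tag{3}$$
*Put $\kappa=k+\lceil3r/\log_2q\rceil$. There is a class of $2^{Nh}$ critics with the following properties. Anchor embeddings have $\lceil\log_2N\rceil+r$ bits, key embeddings have $\lceil\log_2N\rceil+\kappa\log_2q+1$ bits, and logits are at most $\log(1000K/\gamma)$ in absolute value. Moreover, every $(\epsilon,\delta)$-DP learner has expected excess risk at least $0.15\gamma$ on some $P$, provided that $\epsilon n\le Kh/(100\gamma)$ and one of the following holds:*

*(i) $\delta\le1/(1000n)$ and $\epsilon n\le Nk$;*

*(ii) $\delta=0$ and $\epsilon n\le Nkr/8$.*

The term $d$ comes from a standard supervised construction.

**Lemma 5.2.** *There is a $(d,2)$-class with one-bit keys such that the following holds. If $\gamma\in(0,0.01]$, $\delta\le1/(1000n)$ and $\epsilon n\le d/(100\gamma)$, then every $(\epsilon,\delta)$-DP learner has expected excess risk at least $0.15\gamma$ on some $P$.*

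### 5.2 Optimality of the main algorithm

**Theorem 5.3.** *Let $\alpha\le10^{-3}$ and $m\ge C_0\log^2(Kd/\alpha)$. There is a $(d,m)$-class on which every $(\epsilon,\delta)$-DP learner with $\delta\le1/(1000n)$ and excess risk at most $\alpha$ needs*
$$n\ge c_0\,\frac{d+K\min\{d,\ m/\log(K/\alpha)\}}{\alpha\epsilon}.$$

Theorems 4.4 and 5.3 determine the sample complexity up to logarithms whenever $\epsilon=O(\alpha)$, and in particular for every small constant $\alpha$. If $K\le d\le m$ and $\alpha,\epsilon$ are constant, the private sample complexity is $\tilde\Theta(Kd)$, while the non-private one is $\tilde O(d)$.

The class in Theorem 5.3 may use key embeddings that are longer than its anchor embeddings. The next result covers equal lengths.

**Theorem 5.4.** *Let $K\le d$, $m\ge C_0\log(2K)$ and $\bar m=m/\log m$. There are $(d,m)$-classes whose critics also see keys only through $m$-bit embeddings, and on which excess risk at most $10^{-3}$ requires*
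$$n\ge\frac{c_0}\epsilon\cdot\begin{cases}d+K\min\{d,\bar m\}&\text{for $\epsilon$-DP learners,}\\[2pt] d+\min\{Kd,\sqrt{Kd\bar m}\}&\text{for $(\epsilon,\delta)$-DP learners with }\delta\le1/(1000n).\end{cases}$$

Under pure privacy, Algorithm 1 thus remains optimal. Under approximate privacy, the overhead $n\epsilon/d$ lies between $1+\min\{K,\sqrt{Km/d}\}$ and $1+\min\{K,Km/d\}$, up to logarithms. In both cases it starts to grow at $Km\approx d$.

## 6 Concluding remarks

The cost of private contrastive learning is governed by a comparison between the size $d$ of the model and the size $Km$ of a batch of embeddings. When the model is larger, the independence from batch size sought by Kong et al. (2025) is statistically achievable even at low temperature, provided the learner may add a filter. When the batch of embeddings is much larger and $K$ is large, no private learner achieves it in the worst case.

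Several questions remain. We do not have a polynomial-time version of Algorithm 1. The term $\sqrt{D/n}$ is not matched by our lower bounds when $\alpha\ll\epsilon$. The hard instances use an algebraic similarity function, so the term involving $K$ in Corollary 4.5 might be improvable. Finally, for equal embedding lengths under approximate privacy, our bounds differ in the range $d/K\ll m\ll Kd$.

## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. *CCS*, 2016.

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

A. Beimel, H. Brenner, S. P. Kasiviswanathan, and K. Nissim. Bounds on the sample complexity for private learning and private data release. *Machine Learning*, 2014.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. *ITCS*, 2013.

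A. Blum, K. Ligett, and A. Roth. A learning theory approach to noninteractive database privacy. *Journal of the ACM*, 2013.

S.-V. Bogolin, I. Croitoru, H. Jin, Y. Liu, and S. Albanie. Cross modal retrieval with querybank normalisation. *CVPR*, 2022.

D. Boneh and M. Franklin. An efficient public key traitor tracing scheme. *CRYPTO*, 1999.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

K. Chaudhuri, P.-L. Loh, S. Pandey, and P. Sarkar. On differentially private U statistics. *NeurIPS*, 2024.

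T. Chen, S. Kornblith, M. Norouzi, and G. Hinton. A simple framework for contrastive learning of visual representations. *ICML*, 2020.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

N. M. Hieu and A. Ledent. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596, 2026.

M. Huai, D. Wang, C. Miao, J. Xu, and A. Zhang. Pairwise learning with differential privacy guarantees. *AAAI*, 2020.

A. Huang, P. Liu, R. Nakada, L. Zhang, and W. Zhang. Safeguarding data in multimodal AI: A differentially private approach to CLIP training. arXiv:2306.08173, 2023.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

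S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

W. Kong, A. Muñoz Medina, and M. Ribero. Differentially private optimization for non-decomposable objective functions. *ICLR*, 2025. arXiv:2310.03104.

Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.

K. Li, C. Gong, Z. Lin, T. Wang, and X. Xiao. Differentially private contrastive learning via bounding group-level contribution. arXiv:2604.26467, 2026.

Y. Li, X. Wei, T. Yang, and Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

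A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791, 2010.

## A Proofs

To *erase* a record means to replace it by a fixed dummy record.

### Proof of Proposition 2.4

Let $\gamma=10\alpha$. There is a single anchor, with $\phi=1$. The keys are $\bot$ and the pairs $(l,\beta)\in[d]\times\{0,1\}$. For $\sigma\in\{0,1\}^d$, set $\psi_\sigma(l,\beta)=1$ if $\beta\ne\sigma_l$, and set $\psi_\sigma=-1$ on all other keys.

Draw $\sigma$ uniformly. Under $P$, with probability $\gamma/K$ the key is $(l,\sigma_l)$ for a uniform $l$, and otherwise it is $\bot$. The critic indexed by $\sigma$ is constant on the support of $P$, so its risk is $\log(K+1)$.

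Suppose the output $\hat\sigma$ is wrong in a fraction $\xi$ of the coordinates. It then raises the logit by $2/\tau$ on keys of total probability $\eta=\gamma\xi/K\le1/(2K)$. If the positive is not raised and some negative is, the loss is at least $\log(K+1)+6$. If the positive is raised, the loss is nonnegative. Otherwise the loss is $\log(K+1)$. The excess risk is therefore at least
$$6(1-\eta)\big(1-(1-\eta)^K\big)-\eta\log(K+1)\ge6\cdot\tfrac12\cdot\tfrac34K\eta-K\eta\ge\gamma\xi.$$

Now let $\epsilon n\le Kd/(100\gamma)$. Erasing the records with label $l$ makes the output independent of $\sigma_l$. There are $n\gamma/(Kd)$ such records in expectation. By (1), $\Pr[\hat\sigma_l\ne\sigma_l]\ge1/2-0.011$. The expected excess risk is thus at least $0.48\gamma>\alpha$. ∎

### Proof of Lemma 4.1

Fix $s,H,\lambda$ and write $Q=Q_\lambda(s,H)$. For $U\subseteq[b]$, let
$$g(U)=\min_{I\subseteq U}\{f(I)+\lambda|U\setminus I|/b\}.$$
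Then $g(\emptyset)=0$ and $0\le g(U\cup\{j\})-g(U)\le\lambda/b$. For the upper bound, reuse the minimizer for $U$. For the lower bound, intersect the minimizer for $U\cup\{j\}$ with $U$ and use that $f$ is nondecreasing. Define
$$Q^{(j)}=g(I_H\setminus\{j\})+\frac Lb\,\big|\{j'\ne j:y_{j'}\in H\}\big|.$$
This quantity does not depend on $y_j$. Since $L\le\lambda$,
$$0\le Q-Q^{(j)}\le\lambda/b.\tag{4}$$

*(a)* By (4), replacing $y_j$ changes $Q$ by at most $\lambda/b$. Replacing $z_i$ changes every $f(I)$, and hence $Q$, by at most $L/b$.

For the other parts, draw $z=(x,y_0)\sim P$ and independent keys $y'_1,\dots,y'_K\sim P_Y$. Put
$$a_l=a(z,y'_l)\mathbf 1[y'_l\notin H],\qquad\Psi(j)=\mathbb E\log(1+a_1+\dots+a_j).$$
The $a_l$ are exchangeable and nonnegative, so the increments of $\Psi$ are nonincreasing. Also $\Psi(0)=0$ and $\Psi(K)\le L$. We claim that
$$\Psi(K)-KL/b\le\mathbb Ef(I_H)\le\Psi(K).\tag{5}$$

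Condition on the list $J$. Suppose it has $K'$ distinct entries, and pad their multiplicities with zeros to obtain $\nu_1,\dots,\nu_K$, which sum to $K$. The conditional expectation is $\mathbb E\log(1+\sum_l\nu_la_l)$. Averaging over cyclic shifts of $\nu$ and using concavity shows that it is at most $\Psi(K)$. It is also at least $\Psi(K')\ge(K'/K)\Psi(K)$. Since $\mathbb EK'\ge K-\binom K2/b$, we obtain (5).

*(b)* Take $H=\emptyset$ and $I=[b]$ in (2). Then $\bar Q_\lambda(s,\emptyset)\le\Psi(K)\le\mathcal R(s)$.

*(c)* A given index appears in $J$ with probability at most $K/b$, so removing it lowers $f$ by at most $KL/b$. For $\lambda\ge KL$, the minimum in (2) is therefore attained at $I_H$. By (5),
$$\bar Q_\lambda(s,H)\ge\Psi(K)+LP_Y(H)-KL/b.$$

The loss of $p^{s,H}$ never exceeds $\log B$, because of its uniform component. If $y_0\notin H$ and no $a_l$ equals $B$, the loss is at most $\log(1+\sum_la_l)-\log(1-1/n)$. In every case it is therefore at most
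$$\log\Big(1+\sum_la_l\Big)+L\,\mathbf 1[y_0\in H]+2/n.$$
Taking expectations proves (c). ∎

### Proof of Lemma 4.2

We use the following result (Boucheron et al., 2013, Theorem 6.12). Let $W\ge0$ be a function of independent variables, and let $W^{(j)}$ be functions that do not depend on the $j$-th variable. If $0\le W-W^{(j)}\le1$ for all $j$ and $\sum_j(W-W^{(j)})\le W$, then
$$\log\mathbb Ee^{t(W-\mathbb EW)}\le(e^t-t-1)\,\mathbb EW\quad\text{for all }t\in\mathbb R.$$
We verify the hypotheses through submodularity, as in Vondrák (2010).

The function $f$ is an average of concave functions of nonnegative additive set functions, so it is submodular. The function $g$ from the previous proof is also submodular. To see this, let $I_1,I_2$ be minimizers for $U_1,U_2$. Use $I_1\cup I_2$ for $U_1\cup U_2$ and $I_1\cap I_2$ for $U_1\cap U_2$. The total penalty is unchanged, and the total value of $f$ does not increase.

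Since $g(\emptyset)=0$, submodularity gives $\sum_{j\in U}(g(U)-g(U\setminus\{j\}))\le g(U)$. Hence $\sum_j(Q-Q^{(j)})\le Q$.

Condition on $z_1,\dots,z_b$. By (4), the cited result applies to $W=bQ/\lambda\le2Lb/\lambda$. Take $t=-\theta\lambda/b\in[-1,0]$, so that $e^t-t-1\le t^2$. This gives
$$\log\mathbb E\big[e^{\theta(\mathbb E[Q\mid z]-Q)}\mid z\big]\le2\theta^2\lambda L/b.$$
The function $\mathbb E[Q\mid z]$ changes by at most $L/b$ when one $z_i$ changes. By the bounded differences inequality, its centered log-moment generating function is at most $\theta^2L^2/(8b)$. Adding the two bounds proves the first claim.

The expected maximum is then at most $\Gamma/\theta+3\theta\lambda L/b$. If $\lambda\Gamma\le bL$, take $\theta=\sqrt{\Gamma b/(\lambda L)}$. Otherwise the claimed bound exceeds $2L$ and holds trivially. ∎

### Proof of Lemma 4.3

Let $I$ attain the minimum in $Q_\lambda(s,H)$, and write $a_{ij}=a(z_i,y_j)$. For uniform $i,J_1,\dots,J_{K-1}$, let
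$$Z_-=1+\sum_{l<K}a_{iJ_l}\mathbf 1[J_l\in I].$$
Define the *load* of key $j$ by
$$\omega_j=K\,\mathbb E\frac{a_{ij}}{Z_-+a_{ij}}\in[0,K].$$

*Step 1: it suffices to separate large loads from small ones.* Take any $G$ and put $I'=I_{H\cup G}$. For fixed $i$ and $J$, write $a_l=a_{iJ_l}$ and
$$Z=1+\sum_la_l\mathbf 1[J_l\in I],\qquad Z'=1+\sum_la_l\mathbf 1[J_l\in I'].$$
Let $v_l=a_l/Z$ if $J_l\in I$, and $v_l=a_l/(Z+a_l)$ otherwise. We claim that
$$\log Z'-\log Z\le-\sum_{l:\,J_l\in I\setminus I'}v_l+2L\sum_{l:\,J_l\in I'\setminus I}v_l.\tag{6}$$
The first sum is at most one. If some $l$ in the second sum has $a_l\ge Z$, then $v_l\ge1/2$, and the right side is at least $L-1\ge\log Z'$. Otherwise $a_l/Z\le2v_l$ throughout the second sum, and (6) follows from $\log(Z'/Z)\le(Z'-Z)/Z$.

In both cases of its definition, $v_l$ has conditional mean $\omega_j/K$ given $J_l=j$. Averaging (6) therefore gives
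$$f(I')-f(I)\le\frac1b\Big(-\sum_{j\in I\setminus I'}\omega_j+2L\sum_{j\in I'\setminus I}\omega_j\Big).$$
We also have $Q_{2\lambda}(s,H\cup G)\le f(I')+L(b-|I'|)/b$. Hence
$$Q_{2\lambda}(s,H\cup G)-Q_\lambda(s,H)\le\frac1b\sum_{j\in I_H}e_j,\qquad e_j=\begin{cases}0&j\in I\cap I',\\L-\omega_j&j\in I\setminus I',\\2L\omega_j-\lambda&j\in I'\setminus I,\\L-\lambda&j\notin I\cup I'.\end{cases}$$
Always $e_j\le2LK$. Moreover, $e_j\le0$ unless $j$ is *misclassified*, meaning that either $\omega_j<L$ and $y_j\in G$, or $\omega_j>\lambda/(2L)$ and $y_j\notin G$.

*Step 2: random neighborhoods separate them.* Draw $(i,Z_-)$ as above, with $z_i=(x_i,y_i^+)$, and draw $\xi$ uniformly from $(0,1]$. Define
$$\rho(\theta)=\frac{\min\{e^{\theta-s(x_i,y_i^+)},B\}}{Z_-+\min\{e^{\theta-s(x_i,y_i^+)},B\}}.$$
This function is nondecreasing, so $\{y:\rho(\lfloor s(x_i,y)\rfloor)\ge\xi\}$ is a neighborhood, with $u=\Phi(x_i)$. Since $\rho(\theta+1)\le e\rho(\theta)$, this neighborhood contains $y_j$ with a probability $\eta_j\in[\omega_j/(eK),\,\omega_j/K]$.

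Build $G$ from $T=T_\lambda$ independent neighborhoods of this kind. The assumptions on $\lambda$ give
$$30L^2K/\lambda\le T\le60L^2K/\lambda\le K/2.\tag{7}$$
If $\omega_j<L$, then $T\eta_j\le L/2$, and the Chernoff bound gives
$$\Pr[y_j\in G]\le e^{-2L+(e-1)T\eta_j}\le e^{-L}.$$
If $\omega_j>\lambda/(2L)$, then $T\eta_j\ge15L/e$, and
$$\Pr[y_j\notin G]\le e^{2L-(1-1/e)T\eta_j}\le e^{-L}.$$
The expectation of $\frac1b\sum_je_j$ is therefore at most $2LKe^{-L}\le6K/B^2\le1/n$. Some realization of $G$ satisfies the lemma. ∎

### Proof of Theorem 4.4

Each record lies in at most one block. Given the earlier selections, the selection made on that block is $\epsilon$-DP by Lemma 4.1(a). The conditional laws of all other selections do not depend on the record. So the whole sequence of selections is $\epsilon$-DP.

If $n<2L$, the risk bound is trivial, because the uniform rule has risk $\log(K+1)\le L$. Otherwise, $M+1\le1+\log_2K\le L$ and $b\ge n/(4L)$.

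Stage $0$ has at most $e^{\Gamma_0}$ candidates, with $\Gamma_0=d$. Stage $t\ge1$ occurs only if $m<d$, and it has at most $e^{\Gamma_t}$ candidates, with $\Gamma_t=3mT_{\lambda_{t-1}}$. By (7) and the choice of $\lambda_0$,
$$\lambda_t\Gamma_t\le360L^2D\qquad(0\le t\le M).$$

Condition on the selections before stage $t$, which are independent of block $t$. By Definition 2.1 and Lemma 4.2, the expected value of $\bar Q_{\lambda_t}$ at the selected candidate exceeds the expected minimum of $Q_{\lambda_t}$ by at most
$$\zeta=4\sqrt{360L^3D/b}+720L^2D/(b\epsilon).$$
At stage $0$, that expected minimum is at most $\min_s\mathcal R(s)$ by Lemma 4.1(b). At stage $t\ge1$, Lemma 4.3 applied to block $t$ bounds it by $\bar Q_{\lambda_{t-1}}(\hat s,H_{t-1})+1/n$. Induction gives
$$\mathbb E\,\bar Q_{\lambda_M}(\hat s,H_M)\le\min_s\mathcal R(s)+L(\zeta+1/n).$$
Since $\lambda_M\ge KL$, Lemma 4.1(c) turns this into a bound on $\mathbb E\mathcal R(\hat p)$ at an extra cost of $KL/b+2/n$. Substituting $1/b\le4L/n$ and $K\le D$ completes the proof. ∎

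### Proof of Corollary 4.5

Changing each logit in a list by at most $\eta$ changes the contrastive loss by at most $2\eta$. We give two data-independent reductions to a $(d,m)$-class. Each raises the optimal risk by at most $\alpha/2$ in expectation.

For the first, round $\phi(x)$ to a $(\tau\alpha/4)$-net of the unit sphere. This takes $m=\lceil m_0\log_2(12/(\tau\alpha))\rceil$ bits and changes every logit by at most $\alpha/4$.

For the second, use hyperplane hashing (Charikar, 2002). Draw $m$ independent Gaussian vectors and record the signs of their inner products with $\phi(x)$ and with $\psi(y)$. Let $F$ be the fraction of signs that disagree. Then $F$ is an average of independent Bernoulli variables with mean $\angle(\phi(x),\psi(y))/\pi$. Use the critic $\cos(\pi F)/\tau$. By Hoeffding's lemma, the expected largest logit error in a list is at most
$$\frac\pi\tau\sqrt{\frac{\log(2K+2)}{2m}}.$$
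This is at most $\alpha/4$ for $m=\lceil80\log(2K+2)/(\tau\alpha)^2\rceil$.

In both cases $1/\tau\le2^m$. Apply Theorem 4.4 with the smaller value of $m$ and target $\alpha/2$. ∎

### Proof of Proposition 4.6

We use sample compression (Littlestone & Warmuth, 1986). Assume $n\ge\max\{K,2L\}$, since otherwise the uniform rule suffices. Run Algorithm 1 with $\lambda_0=120L^2$ and exact minimization at each stage. At stage $t\ge1$, take as neighborhoods the empty set and the sets
$$\{y:\hat s(x_i,y)\ge\hat s(x_i,y_j)\},\qquad i,j\in[b],$$
formed from block $t$. Every set drawn in the proof of Lemma 4.3 agrees with one of these on the keys of the block. So that lemma still holds, for arbitrary critics.

With $T=T_{\lambda_{t-1}}$, a filter is now named by one of at most $(b^2+1)^T\le e^{LT}$ index tuples. Fix a tuple, and let $Q'$ be the score of its filter on a block in which the at most $2T$ named records are replaced by fresh ones. This block is independent of the filter, so the moment bound of Lemma 4.2 applies to $\bar Q-Q'$. By Lemma 4.1(a), $|Q-Q'|\le2T\lambda_t/b$. Hence
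$$\mathbb E\max(\bar Q-Q)\le4\sqrt{\lambda_tTL^2/b}+2T\lambda_t/b.$$
By (7), $\lambda_tT\le120L^2K$. Summing over the stages as in the proof of Theorem 4.4 gives the claim. ∎

### Proof of Lemma 5.1

Note that (3) implies $k,q\ge10^5$.

*Step 1: the distributions and the critics.* Fix a map $\chi:\{0,1\}^r\to\mathbb F_q^\kappa$ with the following property:
$$\text{every subspace of dimension at most }k\text{ contains }\chi(u)\text{ for fewer than }2k\text{ values of }u.\tag{8}$$
A uniformly random map has this property with positive probability. Indeed, a violation gives $k$ inputs whose images span a space containing the images of $k$ other inputs. The probability of this is at most $2^{2kr}q^{(k-\kappa)k}\le2^{-kr}$.

There are $N$ clusters. Independently for each cluster $c$, draw the following secrets:

- independent uniform strings $u_{c,1},\dots,u_{c,k}\in\{0,1\}^r$;
- independent uniform vectors $w_{c,1},\dots,w_{c,h}$ in $\{\chi(u_{c,1}),\dots,\chi(u_{c,k})\}^\perp$;
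- independent uniform bits $\sigma_{c,1},\dots,\sigma_{c,h}$.

The secrets determine $P$. To draw a record, choose a uniform cluster $c\in[N]$, type $i\in[k]$ and label $l\in[h]$. The anchor is $(c,u_{c,i})$. With probability $\gamma N/K\le\gamma$, the key is the *hub* $(c,l,\sigma_{c,l},w_{c,l})$. Otherwise it is an *ordinary* key $(c,l,\beta,w)$, where $\beta$ is a fresh uniform bit and $w$ is a fresh uniform vector in $\chi(u_{c,i})^\perp$.

Say that an anchor $(c,u)$ *matches* a key $(c',l,\beta,w)$ if $c=c'$ and $\langle\chi(u),w\rangle=0$. For $\sigma\in\{0,1\}^{N\times h}$, define
$$s_\sigma(x,y)=\begin{cases}3\cdot\mathbf 1[\beta\ne\sigma_{c',l}]&\text{if }x\text{ matches }y,\\-\log(1000K/\gamma)&\text{otherwise.}\end{cases}$$
This critic sees a key only through $(c',w,\mathbf 1[\beta\ne\sigma_{c',l}])$, so the embedding lengths are as stated. All expectations below include the draw of the secrets.

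*Step 2: the true critic has expected risk at most $0.39\gamma$.* Since $\log(1+\sum_ja_j)\le\sum_j\log(1+a_j)$ for $a_j\ge0$,
$$\mathbb E\mathcal R(s_\sigma)\le K\,\mathbb E\log\big(1+e^{s_\sigma(x,y_1)-s_\sigma(x,y_0)}\big).$$
The positive has logit $0$ with probability at most $(1+\gamma)/2$. Otherwise it has logit $3$, which happens with probability at most $1/2$. There are three cases for the negative.

- It is a hub of the anchor's cluster. This has probability $\gamma/K$ and gives logit $0$. The contribution is at most $\gamma(0.505\log2+e^{-3}/2)\le0.376\gamma$.
- It is an ordinary key that matches the anchor. This needs the same cluster. It also needs the same type (probability $1/k$), or the anchor's image under $\chi$ to lie in the span of the other type's image (probability at most $2k2^{-r}\le1/k$ by (8)), or a chance orthogonality (probability $1/q$). The contribution is at most $\frac KN\cdot\frac3{\min\{k,q\}}\log(1+e^3)\le0.01\gamma$.
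- It does not match the anchor. The contribution is at most $0.001\gamma$.

*Step 3: reduction to a symmetry claim.* Consider the event that the positive is ordinary and exactly one negative is a hub of the anchor's cluster. Its probability is at least $(1-\gamma)\gamma(1-\gamma/K)^{K-1}\ge0.98\gamma$. It is independent of the secrets and of the training data. From now on we condition on it. Since rules respect permutations, we may take that negative to be $y_1$.

Call $(\hat p,x,y_0,\dots,y_K)$ the *view*. We will prove the following.

**Claim.** *The law of the view is within total variation distance $0.1$ of a law that is invariant under swapping $y_0$ and $y_1$.*

Assume the claim. Let $\mu$ be the law of the view and $\mu'$ its image under the swap. The measure $\min\{\mu,\mu'\}$ is swap-invariant and has mass at least $0.8$. The swap turns the loss $-\log\hat p_0$ into $-\log\hat p_1$, and the average of these two losses is at least $\log2$. As losses are nonnegative,
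$$\mathbb E\mathcal R(\hat p)\ge0.98\gamma\cdot0.8\log2\ge0.54\gamma.$$
With Step 2, the excess risk averaged over the secrets is at least $0.15\gamma$, which proves the lemma.

*Step 4: four experiments.* Let $c$ be the cluster of the test anchor and $l$ the label of $y_1$. Consider the following experiments.

1. The real experiment.
2. As in 1, but every training record whose key was drawn as hub $(c,l)$ is erased.
3. As in 2, but the bit and the vector of $y_1$ are redrawn as for an ordinary key of $x$.
4. As in 3, but with the original training set.

In Experiment 4, $y_0$ and $y_1$ are conditionally independent ordinary keys of $x$, so the view is swap-invariant. The expected number of erased records is $n\gamma/(Kh)$. By (1), Experiments 1 and 2 are within total variation distance
$$\epsilon n\gamma/(Kh)+n\delta\le0.011,$$
and so are Experiments 3 and 4. It remains to show that Experiments 2 and 3 are within $0.06$.

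Condition on $c$, on $l$, and on the type of $x$. Renumber the types so that $x$ has type $1$. Write $u_i=u_{c,i}$ and $\Omega_i=\{\chi(u_1),\dots,\chi(u_i)\}^\perp$. Let $V$ be the view with the vector of $y_1$ omitted.

In Experiment 2, the secrets $\sigma_{c,l}$ and $w_{c,l}$ appear only in $y_1$. Hence $(V,u_1,\dots,u_k)$ has the same law in Experiments 2 and 3. Given these variables, the omitted vector is uniform on $\Omega_k$ in Experiment 2 and uniform on $\Omega_1$ in Experiment 3.

Fix a test $\varphi(V,w)\in[0,1]$. Its expectations in the two experiments differ by at most $\sum_{i=2}^k\mathbb E|\Delta_i(u_i)|$, where
$$\Delta_i(u)=\operatorname*{avg}_{w\in\Omega_{i-1}\cap\chi(u)^\perp}\varphi(V,w)-\operatorname*{avg}_{w\in\Omega_{i-1}}\varphi(V,w).$$
Let $\mathcal B_i=\{u:|\Delta_i(u)|>1/(100k)\}$. This set is a function of $V$ and $u_1,\dots,u_{i-1}$. The difference of expectations is at most
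$$0.01+\sum_{i=2}^k\Pr[u_i\in\mathcal B_i].\tag{9}$$

*Step 5: each $\mathcal B_i$ is small.* If $\Delta_i(u)\ne0$, then $\Omega'=\Omega_{i-1}\cap\chi(u)^\perp$ is a hyperplane of $\Omega_{i-1}$. Under the uniform measure on $\Omega_{i-1}$, the value $\Delta_i(u)$ is the inner product of $\varphi(V,\cdot)$ with $q\mathbf 1_{\Omega'}-1$.

For distinct hyperplanes, the functions $q\mathbf 1_{\Omega'}-1$ are orthogonal, and each has squared norm $q-1$. By Bessel's inequality, at most $q(100k)^2$ hyperplanes arise from elements of $\mathcal B_i$. If $u$ gives rise to $\Omega'$, then $\chi(u)$ lies in $(\Omega')^\perp$, which has dimension at most $k$. By (8),
$$|\mathcal B_i|\le2\cdot10^4k^3q.\tag{10}$$

*Step 6: privacy keeps $u_i$ out of $\mathcal B_i$.* Call the clusters, types, labels and hub indicators of all training and test draws the *skeleton*. It is independent of the secrets. Let $\nu_i$ be the number of training records with cluster $c$ and type $i$. Let $\nu_i'$ be the corresponding number among $y_2,\dots,y_K$. With $v=\lceil\log_2k\rceil$,
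$$\Pr[\nu_i'\ge v]\le\big(K/(Nk)\big)^v\le k^{-2}.$$

Fix a skeleton with $\nu_i'<v$, and erase these $\nu_i$ training records as well. After this, $V$ depends on $u_i$ only through at most $h+v$ vectors that were required to be orthogonal to $\chi(u_i)$. These are the hub vectors of cluster $c$ and the vectors of the $\nu'_i$ test negatives.

Compare with a reference experiment that drops this one requirement for each of these vectors. Dropping it enlarges the subspace from which a vector is drawn by a factor of at most $q$. Every event is therefore at most $q^{h+v}$ times as likely as in the reference experiment. In the reference experiment, $u_i$ is uniform and independent of $\mathcal B_i$. By (10), after the erasure,
$$\Pr[u_i\in\mathcal B_i\mid\text{skeleton}]\le\eta,\qquad\text{where }\eta=2\cdot10^4k^3q^{h+v+1}2^{-r}.$$

Given the secrets and all the draws, $\{u_i\in\mathcal B_i\}$ is an event about the learner's output. We may thus undo the erasure using the second inequality in (1). Averaging over skeletons gives
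$$\Pr[u_i\in\mathcal B_i]\le k^{-2}+\eta\,\mathbb Ee^{\epsilon\nu_i}+\delta\,\mathbb E[\nu_ie^{\epsilon\nu_i}].\tag{11}$$
The variable $\nu_i$ is binomial with mean $n/(Nk)$, and $e^\epsilon-1\le2\epsilon$. Hence
$$\mathbb Ee^{\epsilon\nu_i}\le e^{2\epsilon n/(Nk)},\qquad\mathbb E[\nu_ie^{\epsilon\nu_i}]\le\frac{en}{Nk}\,e^{2\epsilon n/(Nk)}.$$

We now sum (11) over $i$. The first terms total at most $1/k\le0.01$. The third terms vanish under (ii), and under (i) they total at most $e^3n\delta\le0.021$.

Under either (i) or (ii), $e^{2\epsilon n/(Nk)}\le2^{r/2}$. So the second terms total at most $2\cdot10^4k^4q^{h+v+1}2^{-r/2}$. This is at most $0.01$, because (3) gives
$$\frac r2-(h+v+1)\log_2q\ge(h+\log_2k-2)\log_2q\ge16(\log_2k-1)\ge21+4\log_2k.$$
The quantity in (9) is therefore at most $0.051$. Experiments 1 and 4 are within $0.073$, which proves the claim. ∎

### Proof of Lemma 5.2

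Draw $\sigma\in\{0,1\}^d$ uniformly. With probability $\gamma$, the anchor is a uniform pair $(l,\beta)\in[d]\times\{0,1\}$ and its key is $\beta\oplus\sigma_l$. Otherwise the anchor is $\bot$ and its key is a uniform bit. Thus $P_Y$ is uniform.

Define $s_\sigma((l,\beta),y)=-4\cdot\mathbf 1[y\ne\beta\oplus\sigma_l]$ and $s_\sigma(\bot,y)=0$. These critics form a $(d,2)$-class. By Jensen's inequality,
$$\mathcal R(s_\sigma)\le\log(K+1)-\gamma\log\frac{K+1}{1+K(1+e^{-4})/2}\le\log(K+1)-0.28\gamma.$$

For the learned rule, let $F(x,y)=(K+1)\,\mathbb E\,\hat p_0(x,y,y_1,\dots,y_K)$, where the expectation is over the negatives only. Permutation symmetry gives $F(x,0)+F(x,1)=2$. By Jensen's inequality and $\log F\le F-1$,
$$\mathbb E\mathcal R(\hat p)\ge\log(K+1)-\mathbb E[F(x,y_0)-1].$$

Given $x=\bot$, the last expectation is zero. Given $x=(l,\beta)$, it would be zero if the training records with label $l$ were erased. Since $F\in[0,2]$, (1) bounds it by $2(\epsilon+\delta)n\gamma/d\le0.022$. The average excess risk is therefore at least $0.25\gamma$. ∎

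### Proof of Theorem 5.3

Set $\gamma=10\alpha$, so that $0.15\gamma>\alpha$. Let $q$ be the least power of two that is at least $1000K/\gamma$, and take
$$N=1,\qquad h=\min\Big\{d,\Big\lfloor\frac m{8\log_2q}\Big\rfloor\Big\},\qquad k=qh,\qquad r=m.$$
The assumption on $m$ gives $h\ge1$ and $4\log_2k\,\log_2q\le m/2$. So (3) holds, and Lemma 5.1 provides a $(d,m)$-class.

If $\epsilon n\le Kh/(100\gamma)$, then also $\epsilon n\le k$, so case (i) applies. Excess risk at most $\alpha$ therefore forces $n>Kh/(1000\alpha\epsilon)$. The class of Lemma 5.2 forces $n>d/(1000\alpha\epsilon)$. Choose the class that gives the larger bound. ∎

### Proof of Theorem 5.4

Set $\gamma=0.01$. Let $k=q$ be the largest power of two with $50k\log_2k\le m$, and let $r=8k\log_2k$. Then $k=\Theta(\bar m)$ and $\kappa=25k$. For $C_0$ large enough, $k\ge10^{10}$, and both embeddings in Lemma 5.1 fit in $m$ bits.

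For an integer $N\in[10^5K/k,\,K]$, put $h=\min\{k,\lfloor d/N\rfloor\}$. Since $N\le K\le d$, we have $h\ge1$. Condition (3) holds, and the class has at most $2^d$ critics.

For pure privacy, take $N=\lceil10^5K/k\rceil$. Since $K\le d$, we have $h=\Omega(\min\{d,k\})$. Also $Nkr/8\ge Kh$. Case (ii) then forces
$$\epsilon n>Kh=\Omega(K\min\{d,k\}).$$

For approximate privacy, take $N=\min\{K,\lceil\sqrt{Kd/k}\,\rceil\}$. This is admissible because $\sqrt{Kd/k}\ge K/\sqrt k\ge10^5K/k$. Case (i) forces
$$\epsilon n>\min\{Kh,Nk\}=\Omega\big(\min\{Kk,\ Kd,\ \sqrt{Kdk}\}\big).$$

In both cases, the class of Lemma 5.2 forces $\epsilon n>d$, and we choose the class with the larger bound. The term $Kk$ can then be dropped from the minimum, since $Kk\le\sqrt{Kdk}$ implies $\sqrt{Kdk}\le d$. ∎
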